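\documentclass[11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Learning about a Brownian state\\ without dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
An agent with quadratic loss tracks a Brownian motion using Gaussian signals priced linearly in their precisions.
\citet{Davies-2024} shows that, with unit-spaced signal times and geometric discounting, she should let her posterior variance rise to a target and then hold it there.
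I prove this by regrouping her costs into terms that this strategy minimizes simultaneously.
The proof uses no value function and shows that the optimum is unique.
The same lemmas give the myopic solution for arbitrary signal times.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result in \citet{Davies-2024}.
That result concerns an agent who estimates a Brownian state under quadratic loss and pays a constant price per unit of signal precision.
She optimally buys nothing until her uncertainty passes a target, and afterwards buys just enough to return to it.
Davies establishes this for a myopic agent with arbitrary signal times (his Proposition~1) and for a forward-looking agent with unit-spaced times (his Proposition~2).

The forward-looking case is the harder one, and Davies treats it by dynamic programming.
I use three observations instead:
\begin{itemize}
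    \item
    \emph{Regrouping}:
    Up to a constant, the agent's cost is a discounted sum of terms~$f(V_i)$, where~$V_i$ is her~$i^\text{th}$ posterior variance.
    The explicit function~$f$ falls until some point~$V$ and rises after it.

    \item
    \emph{Bounding}:
    No strategy makes~$V_i$ exceed the variance~$B_i$ she would have if she bought nothing.
    So the~$i^\text{th}$ term is at least~$f(\min\{B_i,V\})$.

    \item
    \emph{Attaining}:
    Targeting~$V$ gives~$V_i=\min\{B_i,V\}$ for all~$i$ at once.
\end{itemize}
Regrouping costs in this way is a classical device from inventory theory \citep{Veinott-1965}.
My contribution is to show that it reduces Davies' problem to finding the sign of one derivative.

Section~\ref{sec:model} sets out the model.
Sections~\ref{sec:myopic} and~\ref{sec:planning} treat the myopic and forward-looking agents.

Section~\ref{sec:other} turns to mean-reverting states.
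It recovers Davies' myopic solution for a stationary Ornstein-Uhlenbeck process, and determines exactly when the forward-looking rule carries over to an AR(1) process.
Propositions~\ref{prop:myopic}--\ref{prop:ou} have the same numbers as their counterparts in \citet{Davies-2024}.

Section~\ref{sec:literature} compares my argument with earlier ones, and Section~\ref{sec:conclusion} sums up.
The proofs are in Appendix~\ref{sec:proofs} and do not rely on any result from the papers I cite.

\section{Model}
\label{sec:model}

The model is that of \citet{Davies-2024}.

\subsection{The agent's environment}

\paragraph{State and signals}

The state is
\[ \theta(t)=\theta_0+\mu t+\sigma W(t), \]
where~$W$ is a standard Wiener process and~$\theta_0\sim\Ncal(0,\sigma_0^2)$ is independent of~$W$.
The parameters~$\mu\in\R$, $\sigma>0$, and~$\sigma_0\ge0$ are known.
At fixed times~$0\le t_1<t_2<\cdots$, the agent picks a precision~$p_n\ge0$ and sees~$s_n=\theta(t_n)+\varepsilon_n$.
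The errors~$\varepsilon_n\sim\Ncal(0,1/p_n)$ are independent of each other and of the state.
Picking~$p_n=0$ means seeing nothing.

\paragraph{Beliefs}

Write~$\Hcal_n$ for the first~$n$ signals, with~$\Hcal_0$ empty.
The residual and posterior variances are
\[ R_n\equiv\Var(\theta(t_n)\mid\Hcal_{n-1})\quad\text{and}\quad V_n\equiv\Var(\theta(t_n)\mid\Hcal_n). \]
They start from~$R_1=\sigma_0^2+\sigma^2t_1$ and obey the usual Gaussian updating rules (Lemma~\ref{lem:updating}):
\begin{align}
    p_n &= \frac{1}{V_n}-\frac{1}{R_n}, \label{eq:update} \\
    R_{n+1} &= V_n+\sigma^2(t_{n+1}-t_n). \label{eq:predict}
\end{align}
By~\eqref{eq:update}, picking~$p_n\ge0$ is the same as picking~$V_n\in(0,R_n]$.

\paragraph{Costs}

After seeing~$s_n$, the agent estimates~$\theta(t_n)$ under squared-error loss.
Her best estimate is the posterior mean, which has expected loss~$V_n$.
Precision has unit price~$c>0$, so her total cost at time~$t_n$ is~$V_n+cp_n$.

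\subsection{Discussion of modeling assumptions}

I take~$R_1>0$ so that~\eqref{eq:update} makes sense.
This loses nothing.
If~$R_1=0$, then~$\sigma_0=t_1=0$ and~$\theta(t_1)$ is known, so~$V_1=0$ and the only optimal choice is~$p_1=0$.
What remains is the same model with times~$t_2,t_3,\ldots$ and a positive first residual variance.
The formulas in Propositions~\ref{prop:myopic} and~\ref{prop:planning} then hold as written, because their cutoff~$\overline{t}$ exceeds~$t_1=0$.

\section{Optimal myopic precisions}
\label{sec:myopic}

Say that the agent \emph{targets}~$T>0$ at time~$t_n$ if she picks
\[ V_n=\min\{R_n,T\},\quad\text{or equivalently}\quad p_n=\max\left\{\frac{1}{T}-\frac{1}{R_n},0\right\}. \]
Both the myopic and the forward-looking agent turn out to behave this way.
Lemma~\ref{lem:target} computes the variances and precisions that result.

\begin{lemma}
    \label{lem:target}
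    Consider the Brownian model with arbitrary signal times, and let~$T>0$.
    \begin{enumerate}
        \item[(i)]
        Fix~$n$ and~$R_n>0$, and put~$B_i\equiv R_n+\sigma^2(t_i-t_n)$ for~$i\ge n$.
        All precisions give~$V_i\le B_i$, and targeting~$T$ from time~$t_n$ onward gives~$V_i=\min\{B_i,T\}$.

        \item[(ii)]
        Put~$\overline{t}\equiv(T-\sigma_0^2)/\sigma^2$.
        Targeting~$T$ from time~$t_1$ onward gives~$V_n=\min\{\sigma_0^2+\sigma^2t_n,T\}$ and
        \begin{equation}
            p_n=\begin{cases}
                0 & \text{if}\ t_n\le\overline{t} \\
                \frac{1}{T}-\frac{1}{\sigma_0^2+\sigma^2t_n} & \text{if}\ \overline{t}<t_n,\ \text{and either}\ n=1\ \text{or}\ t_{n-1}\le\overline{t} \\
                \frac{1}{T}-\frac{1}{T+\sigma^2(t_n-t_{n-1})} & \text{if}\ n>1\ \text{and}\ \overline{t}<t_{n-1}.
            \end{cases} \label{eq:precisions}
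        \end{equation}
    \end{enumerate}
\end{lemma}

The middle case of~\eqref{eq:precisions} is the agent's first purchase.
\citet{Davies-2024} writes it as two cases, according to whether~$n=1$.

A myopic agent picks the precision~$p_n^*$ that minimizes~$V_n+cp_n$, taking her earlier choices as given.
By~\eqref{eq:update}, she minimizes~$V_n+c/V_n$ over~$(0,R_n]$.
This identifies her target:

\begin{proposition}
    \label{prop:myopic}
    In the Brownian model with arbitrary signal times, the myopic agent's unique optimal choice at each time is to target~$\sqrt{c}$.
    If she chooses optimally from time~$t_1$ onward, then~$p_n^*$ is given by~\eqref{eq:precisions} with~$T=\sqrt{c}$, and
    \[ V_n=\min\{\sigma_0^2+\sigma^2t_n,\sqrt{c}\}. \]
\end{proposition}

\section{Optimal forward-looking precisions}
\label{sec:planning}

Now give the agent a discount factor~$\delta\in(0,1)$ and, following \citet{Davies-2024}, space the signal times one unit apart.
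At time~$t_n$ she inherits~$R_n$ and solves
\begin{equation}
    \min_{p_n,p_{n+1},\ldots\ge0}\Psi_n,\quad\text{where}\quad\Psi_n\equiv\sum_{i=n}^\infty\delta^{i-n}(V_i+cp_i). \label{eq:problem}
\end{equation}

\begin{proposition}
    \label{prop:planning}
    Consider the Brownian model with~$t_{n+1}=t_n+1$ for all~$n$, and let~$\delta\in(0,1)$.
    The equation
    \begin{equation}
        \frac{1}{c}=\frac{1}{V^2}-\frac{\delta}{(V+\sigma^2)^2} \label{eq:V}
    \end{equation}
    has exactly one root~$V>0$.
    For every~$n$ and~$R_n>0$, the unique solution to~\eqref{eq:problem} is to target~$V$ from time~$t_n$ onward.
    In particular, with~$\overline{t}\equiv(V-\sigma_0^2)/\sigma^2$, the precisions
    \[ p_n^\dag=\begin{cases}
        0 & \text{if}\ t_n\le\overline{t} \\
        \frac{1}{V}-\frac{1}{\sigma_0^2+\sigma^2t_n} & \text{if}\ \overline{t}<t_n,\ \text{and either}\ n=1\ \text{or}\ t_n\le\overline{t}+1 \\
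        \frac{1}{V}-\frac{1}{V+\sigma^2} & \text{if}\ n>1\ \text{and}\ \overline{t}+1<t_n
    \end{cases} \]
    are optimal at time~$t_1$, remain optimal at every later time, and give
    \[ V_n=\min\{\sigma_0^2+\sigma^2t_n,V\}. \]
\end{proposition}

The idea is to collect everything in~$\Psi_n$ that depends on~$V_i$.
By~\eqref{eq:update} and~\eqref{eq:predict}, there are three such items: the loss~$V_i$, a charge~$c/V_i$ in the current bill for precision, and a credit~$c/(V_i+\sigma^2)$ in the next one.
Their value at time~$t_i$ is~$f(V_i)$, where
\begin{equation}
    f(v)\equiv v+\frac{c}{v}-\frac{\delta c}{v+\sigma^2}. \label{eq:f}
\end{equation}
Equation~\eqref{eq:V} says that~$f'(V)=0$.
The agent wants each~$V_i$ as close to~$V$ as the ceiling~$B_i$ allows, and Lemma~\ref{lem:target}(i) says she can achieve this at all dates together.

\section{Other state-generating processes}
\label{sec:other}

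Mean reversion changes~\eqref{eq:predict} but leaves~\eqref{eq:update} intact.
The results above do not depend on this section.

\subsection{The Ornstein-Uhlenbeck process}

Let~$\sigma_0>0$ and~$\alpha\equiv\sigma^2/(2\sigma_0^2)$, and let the state solve~$\der\theta(t)=-\alpha\theta(t)\,\der t+\sigma\,\der W(t)$ from~$\theta_0\sim\Ncal(0,\sigma_0^2)$.
This process is stationary with variance~$\sigma_0^2$.

\begin{proposition}
    \label{prop:ou}
    Consider this process with arbitrary signal times, and put~$\rho_n\equiv e^{-\alpha(t_n-t_{n-1})}$ for~$n>1$.
    If~$\sqrt{c}\ge\sigma_0^2$, then the optimal myopic precisions are all zero.
    Otherwise they are
    \[ p_1^*=\frac{1}{\sqrt{c}}-\frac{1}{\sigma_0^2}\quad\text{and}\quad p_n^*=\frac{1}{\sqrt{c}}-\frac{1}{\rho_n^2\sqrt{c}+(1-\rho_n^2)\sigma_0^2}\quad\text{for}\ n>1. \]
\end{proposition}

\subsection{An autoregressive process}

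Now let~$\theta(t_1)$ be normal with positive variance, and let~$\theta(t_{i+1})=\rho\,\theta(t_i)+\eta_{i+1}$ for some~$\rho\in(0,1]$ and independent shocks~$\eta_{i+1}\sim\Ncal(0,\sigma^2)$.
Then~$R_{i+1}=g(V_i)$, where~$g(v)\equiv\rho^2v+\sigma^2$.

\begin{proposition}
    \label{prop:ar}
    Consider problem~\eqref{eq:problem} for this process, with~$\delta\in(0,1)$ and~$R_n>0$.
    The equation
    \begin{equation}
        \frac{1}{c}=\frac{1}{V^2}-\frac{\delta\rho^2}{g(V)^2} \label{eq:V-ar}
    \end{equation}
    has exactly one root~$V>0$.
    Targeting~$V$ from time~$t_n$ onward is uniquely optimal if~$V\le g(V)$ or~$R_n\le V$, and is not optimal otherwise.
\end{proposition}

The exception arises when~$g(V)<V<R_n$.
An agent who targets~$V$ then buys only once, whereas~\eqref{eq:V-ar} credits her with savings on a second purchase.
This cannot happen with a Brownian state, for which~$g(v)=v+\sigma^2>v$.

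\section{Related literature}
\label{sec:literature}

Propositions~\ref{prop:myopic}--\ref{prop:ou} are due to \citet{Davies-2024}.
He obtains the myopic results from a general closed form for the residual variances of a Gauss-Markov process, whereas I use short inductions.
For the forward-looking result, he sets up a Bellman equation and takes its value and policy functions to be continuous and piecewise differentiable, referring to textbook arguments.
He then argues that the policy has a threshold, and locates it with the envelope theorem and a first-order condition.
I compare the proposed strategy directly with every alternative.
Existence, uniqueness, and the threshold form all come from one inequality, and the only function I differentiate is~\eqref{eq:f}.

\citet[Lemma~1]{Davies-2026} applies the envelope argument to an AR(1) state and derives~\eqref{eq:V-ar}.
That argument evaluates the derivative of the value function as though the next period's choice were interior.
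Proposition~\ref{prop:ar} shows that this step needs checking: the lemma is stated without restriction, but for~$\delta>0$ it must exclude the case~$g(V)<V<R_n$.
The steady-state results in that paper assume~$V<g(V)$ and are unaffected.

Variance targeting appears earlier in \citet{Weber-Nguyen-2018}, who call it ``noise leveling.''
They give closed-form policies and value functions for a linear-quadratic control problem with costly observations, including a regime in which information is bought only once.
I have not examined their proofs, and my comparison of methods is with the two papers by Davies.

The method I use comes from inventory and capital theory.
\citet{Veinott-1965} proves base-stock policies optimal by crediting leftover stock against the next order, minimizing each period's net cost, and checking that the minimizers are jointly feasible.
\citet{Sobel-1981} develops this idea for Markov decision processes, and the most rapid approach paths of \citet{Spence-Starrett-1975} rest on similar reasoning.
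Here the stock is the posterior precision~$1/V_i$, which depreciates nonlinearly as the state moves.

Information costs have also been regrouped before.
\citet{Tanaka-etal-2017} and \citet{Miao-etal-2022} write entropy costs as sums of functions of posterior covariances, obtaining convex programs for multivariate Gaussian problems.
\citet{Barilla-2025} absorbs posterior-separable costs into the flow payoff of a model with a binary state.
In the scalar Brownian model, the ceilings~$B_i$ let me solve the regrouped problem by inspection.

\section{Conclusion}
\label{sec:conclusion}

With a Brownian state and unit-spaced signals, the forward-looking agent's problem splits into one-variable problems whose solutions are compatible with each other.
Two features of the model make this work.
The price of a signal is the difference between the values of~$c/v$ after and before it arrives, and uncertainty grows between signals.

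Equal spacing ensures that the same function~$f$ applies at every date.
With unequal spacing the costs still regroup, but their minimizers vary over time and need not be jointly feasible.
Like \citet{Davies-2024}, I cover unequal spacing only for the myopic agent.

{\raggedright
}

\appendix

\clearpage
\section{Proofs}
\label{sec:proofs}

\counterwithin{lemma}{section}
\setcounter{lemma}{0}

\subsection{Ancillary results}

\begin{lemma}
    \label{lem:updating}
    Let~$\theta(t_1)$ be normal with variance~$R_1>0$.
    For each~$n$, let~$\theta(t_{n+1})=\rho_{n+1}\theta(t_n)+\eta_{n+1}$, where~$\rho_{n+1}$ is a constant and~$\eta_{n+1}$ is normal, has positive variance, and is independent of~$(\theta(t_n),\Hcal_n)$.
    Then~\eqref{eq:update} holds and~$R_{n+1}=\rho_{n+1}^2V_n+\Var(\eta_{n+1})$.
\end{lemma}
\begin{proof}
    Assume inductively that~$\theta(t_n)$ is normal given~$\Hcal_{n-1}$.
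    Multiplying its density at~$x$ by the likelihood~$\exp(-p_n(s_n-x)^2/2)$ shows that it is normal given~$\Hcal_n$, with precision~$1/R_n+p_n$.
    Scaling by~$\rho_{n+1}$ and adding~$\eta_{n+1}$ shows that~$\theta(t_{n+1})$ is normal given~$\Hcal_n$, with the stated variance.
\end{proof}

The Brownian motion has~$\rho_{n+1}=1$ and~$\Var(\eta_{n+1})=\sigma^2(t_{n+1}-t_n)$, which gives~\eqref{eq:predict}.

\begin{lemma}
    \label{lem:f}
    Let~$\delta\in[0,1)$ and define~$f$ by~\eqref{eq:f}.
    Then~\eqref{eq:V} has exactly one root~$V>0$, and for each~$b>0$ the unique minimizer of~$f$ on~$(0,b]$ is~$\min\{b,V\}$.
\end{lemma}
\begin{proof}
    On~$(0,\infty)$, the expression
    \[ v^2f'(v)=v^2+\delta c\left(\frac{v}{v+\sigma^2}\right)^2-c \]
    rises continuously and strictly from~$-c$ to~$\infty$.
    So~$f'$ has a single zero~$V$, is negative before it, and is positive after it.
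    The equation~$f'(V)=0$ rearranges to~\eqref{eq:V}.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
    (i) Both claims hold at~$i=n$ because~$B_n=R_n$.
    Put~$d\equiv\sigma^2(t_{i+1}-t_i)>0$.
    If~$V_i\le B_i$, then~$V_{i+1}\le R_{i+1}=V_i+d\le B_{i+1}$.
    If~$V_i=\min\{B_i,T\}$, then targeting~$T$ gives
    \[ V_{i+1}=\min\{B_i+d,\,T+d,\,T\}=\min\{B_{i+1},T\}. \]

    (ii) Starting part~(i) at time~$t_1$ gives~$V_n=\min\{\sigma_0^2+\sigma^2t_n,T\}$, which equals~$\sigma_0^2+\sigma^2t_n$ if~$t_n\le\overline{t}$ and~$T$ otherwise.
    So~$R_n=\sigma_0^2+\sigma^2t_n$ if~$n=1$ or~$t_{n-1}\le\overline{t}$, and~$R_n=T+\sigma^2(t_n-t_{n-1})$ otherwise.
    Substituting into~\eqref{eq:update} gives~\eqref{eq:precisions}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:myopic}]
    By~\eqref{eq:update}, the agent minimizes~$V_n+c/V_n-c/R_n$ over~$V_n\in(0,R_n]$.
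    Lemma~\ref{lem:f} with~$\delta=0$ gives the unique minimizer~$\min\{R_n,\sqrt{c}\}$.
    Lemma~\ref{lem:target}(ii) supplies the formulas.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:planning}]
    Take~$V$ from Lemma~\ref{lem:f} and~$B_i$ from Lemma~\ref{lem:target}(i).
    For any~$p_n,p_{n+1},\ldots\ge0$,
    \begin{align}
        \Psi_n
        &= \sum_{i=n}^\infty\delta^{i-n}\left(V_i+\frac{c}{V_i}-\frac{c}{R_i}\right) \notag \\
        &= -\frac{c}{R_n}+\sum_{i=n}^\infty\delta^{i-n}f(V_i) \notag \\
        &\ge -\frac{c}{R_n}+\sum_{i=n}^\infty\delta^{i-n}f(\min\{B_i,V\}). \label{eq:bound}
    \end{align}
    The first line uses~\eqref{eq:update}.
    The second moves each term~$c/R_{i+1}=c/(V_i+\sigma^2)$ back one period.
    This is valid even if~$\Psi_n=\infty$, since the moved terms lie in~$(0,c/\sigma^2)$ and so have a finite discounted sum.
    The third applies Lemma~\ref{lem:f} to~$V_i\in(0,B_i]$.

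    By Lemma~\ref{lem:target}(i), targeting~$V$ attains the bound~\eqref{eq:bound}.
    Its cost is finite because it has~$V_i\le V$ and~$p_i\le1/V$.
    Any other precisions change some~$V_i$, and so cost strictly more by the uniqueness in Lemma~\ref{lem:f}.
    The target does not depend on~$n$ or~$R_n$, so the plan made at time~$t_1$ stays optimal at later times.
    Lemma~\ref{lem:target}(ii) with~$T=V$ supplies the formulas.
\end{proof}

\subsection{Results for other processes}

\begin{proof}[Proof of Proposition~\ref{prop:ou}]
    We have~$\theta(t_n)=\rho_n\theta(t_{n-1})+\sigma\int_{t_{n-1}}^{t_n}e^{-\alpha(t_n-u)}\,\der W(u)$.
    The last term is normal, is independent of the past, and has variance~$(1-\rho_n^2)\sigma_0^2$.
    Hence~$R_1=\sigma_0^2$ and, by Lemma~\ref{lem:updating},
    \[ R_n=\rho_n^2V_{n-1}+(1-\rho_n^2)\sigma_0^2\quad\text{for}\ n>1. \]
    As in the proof of Proposition~\ref{prop:myopic}, equation~\eqref{eq:update} makes the agent pick~$V_n=\min\{R_n,\sqrt{c}\}$.
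    If~$\sqrt{c}\ge\sigma_0^2$, then induction gives~$R_n=V_n=\sigma_0^2$ for all~$n$.
    Otherwise it gives~$R_n>\sqrt{c}=V_n$ for all~$n$.
    Substituting into~\eqref{eq:update} gives the precisions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ar}]
    Lemma~\ref{lem:updating} gives~\eqref{eq:update} and~$R_{i+1}=g(V_i)>\sigma^2$.
    Redefine~$f(v)\equiv v+c/v-\delta c/g(v)$.
    Then
    \[ v^2f'(v)=v^2+\delta c\rho^2\left(\frac{v}{g(v)}\right)^2-c \]
    again rises continuously and strictly from~$-c$ to~$\infty$, so Lemma~\ref{lem:f} holds with~\eqref{eq:V-ar} in place of~\eqref{eq:V}.
    Redefine the ceilings by~$B_n\equiv R_n$ and~$B_{i+1}\equiv g(B_i)$.
    Since~$g$ is increasing, all precisions give~$V_i\le B_i$, and~\eqref{eq:bound} follows as before.
    So targeting~$V$ is uniquely optimal whenever it gives~$V_i=\min\{B_i,V\}$ for all~$i\ge n$.

    If~$V\le g(V)$, then this identity holds by induction, because
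    \[ \min\{g(\min\{B_i,V\}),V\}=\min\{B_{i+1},g(V),V\}=\min\{B_{i+1},V\}. \]
    If~$g(V)<V$ and~$R_n\le V$, then~$B_i\le V$ for all~$i\ge n$.
    Targeting~$V$ buys nothing and gives~$V_i=B_i$, so the identity holds again.

    Finally, let~$g(V)<V<R_n$.
    Targeting~$V$ now sets~$V_n=V$ and buys nothing afterwards.
    Setting~$V_n=v$ and buying nothing afterwards costs
    \[ \frac{v}{1-\delta\rho^2}+\frac{c}{v} \]
    plus a finite constant.
    By~\eqref{eq:V-ar} and~$g(V)<V$, we have~$1/c<(1-\delta\rho^2)/V^2$, so this cost has a negative derivative at~$v=V$.
    A slightly larger~$v$ is feasible because~$V<R_n$, and is strictly cheaper.
\end{proof}

\end{document}
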